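\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\proofstep}[2]{\par\medskip\noindent\underline{\textit{Step~#1: #2.}}\hspace{0.6em}\ignorespaces}

\title{BFGS can converge to saddle points with positive probability for almost every linear perturbation of a $C^2$ objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding a random linear term to the objective and initializing at random does not keep BFGS away from saddle points. We consider any line search that accepts the unit step when it satisfies the strong Wolfe conditions. For $n\ge6$, $\alpha\in(0,1)$ and any Wolfe constants, we construct a random function $h$, arbitrarily small in $C^{2,\alpha}(\R^n)$, with the following property. For each $C^3$ function $f$, almost surely and for almost every $a$, \emph{every} saddle point of $f+h-a^Tx$ with index between $3$ and $n/2$ attracts a positive-measure set of initial points and inverse-Hessian estimates. A variant gives, for $n\ge6$ and any prescribed law of the initial point and linear term, a coercive $C^\infty$ objective on which BFGS started from the identity matrix converges to a nondegenerate saddle point with probability as close to one as desired.
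\end{abstract}

\section{Introduction and main results}
Let $f:\R^n\to\R$ be a twice continuously differentiable function to be minimized. A critical point is \emph{nondegenerate} if its Hessian is nonsingular, and its \emph{index} is the number of negative Hessian eigenvalues. The Broyden--Fletcher--Goldfarb--Shanno (BFGS) method is a standard algorithm for this problem \cite[Chapter~6]{NW}. With a Wolfe line search, it minimizes every convex $C^2$ function with bounded sublevel sets \cite{Powell}.

Without convexity, convergence to local minimizers is usually explained by two randomizations. By Sard's theorem, all critical points of $f(x)-a^Tx$ are nondegenerate for almost every $a$. By the stable manifold theorem, gradient descent with a suitable constant step then avoids saddle points from almost every initial point \cite{Lee16,Lee19}. The second statement extends to a modified backtracking line search \cite{MB}. Both statements hold for $C^2$ functions. It is natural to ask whether the same two randomizations protect BFGS.

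Known counterexamples leave this possibility open. On smooth nonconvex functions, BFGS can fail to converge from specially chosen initializations \cite{Dai02,Mas,Dai13,Diao}. Lewis and Overton \cite[Challenge~7.1]{LO} asked whether random initialization guarantees stationarity, even for nonsmooth semialgebraic functions. Lai \cite{Lai} answered negatively, with an attracting cycle that shrinks to a nonsmooth point. Xie \cite{Xie} then obtained convergence to a nonstationary corner of a convex polyhedral function. In both examples the gradient is discontinuous at the limit. Near a nondegenerate saddle point, by contrast, the objective is asymptotically quadratic.

We show that the two randomizations do not suffice. The failure is not tied to a particular objective: one small random perturbation works for each $C^3$ function, and makes all its saddle points in a range of indices attract BFGS with positive probability. This persists for almost every linear term, although that term moves the saddle points to locations unknown to the construction.

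\subsection{Algorithm and main results}
Fix $0<c_1<c_2<1$. Given a point $x$ with gradient $g\ne0$ and an inverse-Hessian estimate $H\succ0$, a unit BFGS step is
\begin{equation}\label{eq:bfgs}
\begin{gathered}
s=-Hg,\quad x'=x+s,\quad y=g'-g,\quad \gamma=-g^Ts,\quad\sigma=s^Ty,\\
H'=\mathcal B(H,s,y)=\Bigl(I-\frac{sy^T}{\sigma}\Bigr)H\Bigl(I-\frac{ys^T}{\sigma}\Bigr)+\frac{ss^T}{\sigma}.
\end{gathered}
\end{equation}
Primes always denote values after one step. For an objective $F$, we assume only that the line search accepts the unit step whenever
\begin{equation}\label{eq:wolfe}
F(x')<F(x)-c_1\gamma,\qquad |(g')^Ts|<c_2\gamma .
\end{equation}
This covers the Armijo--Wolfe search of \cite{LO,Lai}, as well as strong Wolfe and backtracking searches that try the unit step first.

The \emph{basin} of a point $\bar x$ is the set of pairs $(x^0,H^0)$ for which every unit step satisfies \eqref{eq:wolfe} and $x^k\to\bar x$. The $C^{2,\alpha}$ norm is the $C^2$ norm plus the $\alpha$-H\"older seminorm of the Hessian.

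\begin{theorem}\label{thm:main}
Let $n\ge6$, $\alpha\in(0,1)$ and $\delta>0$. There is a random function $h:\R^n\to\R$ with $\norm h_{C^{2,\alpha}}<\delta$ such that, for every $f\in C^3(\R^n)$, the following holds with probability one. For almost every $a\in\R^n$, all critical points of
\[
F_a(x)=f(x)+h(x)-a^Tx
\]
are nondegenerate, and each one with index in $[3,n/2]$ has a basin of positive Lebesgue measure.
\end{theorem}

\begin{remark}[Deterministic objectives]
Let $f$ be a nondegenerate quadratic of index $3$, let $\delta$ be small, and fix a typical realization of $h$. Each $F_a$ has exactly one critical point, a saddle point. For almost every $a$, BFGS converges to it with positive probability under the Gaussian--Wishart initialization of \cite{LO}. More generally, given any probability law on $C^3(\R^n)$, Fubini's theorem supplies one realization of $h$ for which the conclusion holds for almost every $f$. Thus no prescribed random $C^3$ perturbation, followed by a random linear one, guarantees saddle avoidance on all $C^{2,\alpha}$ objectives.
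\end{remark}

The second result gives up universality in $f$. In exchange, the objective is smooth, the initial matrix is the identity, and failure is likely.

\begin{theorem}\label{thm:smooth}
Let $3\le q\le n/2$ and $\delta>0$, and let $(x^0,a)$ have any prescribed law on $\R^n\times\R^n$. There is a coercive $f\in C^\infty(\R^n)$, with bounded derivatives of every order at least two, such that, with probability at least $1-\delta$, the pair $(x^0,I)$ lies in the basin of a nondegenerate saddle point of $f(x)-a^Tx$ of index $q$.
\end{theorem}

These theorems do not produce an open set of $C^3$ objectives on which BFGS fails, and they do not cover other indices. Theorem~\ref{thm:main} gives no lower bound on the measure of a basin.

We take from \cite{Lai} the strategy of repeating a finite pattern at smaller and smaller scales and realizing it by interpolation. Here the pattern shrinks along a $q$-dimensional subspace on which the Hessian quadratic form vanishes. The inverse-Hessian estimate grows on that subspace, so a very small perturbation can steer the iterates. Since the saddle point can lie anywhere, the pattern must also locate it. We therefore use a finite decision tree, which reads the positions of the iterates and chooses gradients accordingly.

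Section~\ref{sec:free} builds the paths that make up the tree. Sections~\ref{sec:tree} and~\ref{sec:stability} define it and prove that it drives BFGS to the saddle point. Section~\ref{sec:realization} stores it in the gradient of $h$, and Section~\ref{sec:completion} completes the proofs. The use of rounded measurements follows quantized feedback control \cite{BL}. Prescribing a gradient outside a small set by piecewise affine bumps follows \cite{Alberti}. The argument by Sard's theorem in Lemma~\ref{lem:connect} is standard in control theory (see \cite{JS}), and six-step patterns for planar BFGS appear in \cite{Dai02}.

\section{Construction and proof}
Fix $q$ with $3\le q\le n/2$. We use the inverse form of \eqref{eq:bfgs},
\begin{equation}\label{eq:direct}
(H')^{-1}=H^{-1}+\frac{yy^T}{\sigma}-\frac{gg^T}{\gamma},
\end{equation}
and the covariance of a unit step under the maps
\begin{equation}\label{eq:cov}
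(x,g,H)\mapsto(Gx+b,\ \kappa G^{-T}g,\ \kappa^{-1}GHG^T)\qquad(\det G\ne0,\ \kappa>0),
\end{equation}
which multiply $\gamma$ and $\sigma$ by $\kappa$. We first record a block form of the update. Split $x=(u,\xi)\in\R^q\times\R^{n-q}$ and $g=(g_u,\Phi)$, and write
\[
H=\begin{pmatrix}X&XR^T\\RX&\beta^{-1}+RXR^T\end{pmatrix},\qquad
p=g_u+R^T\Phi,\qquad A(\zeta)=\xi+R(\zeta-u).
\]
The matrices $X,\beta\succ0$ and $R$ are determined by $H$. We call the graph of the affine map $A$ the \emph{search plane}.

\begin{lemma}[Block update]\label{lem:block}
Suppose $\sigma>0$. Put $\Psi=\Phi'-\Phi$, $\hat y=g_u'+R^T\Phi'-p$ and $E=\Psi\hat y^T/\sigma-\Phi p^T/\gamma$. Then $u'=u-Xp$ and
\begin{align*}
\gamma&=p^TXp+\Phi^T\beta^{-1}\Phi,&
\sigma&=(u'-u)^T\hat y-\Phi^T\beta^{-1}\Psi,\\
\beta'&=\beta+\frac{\Psi\Psi^T}{\sigma}-\frac{\Phi\Phi^T}{\gamma},&
(X')^{-1}&=X^{-1}+\frac{\hat y\hat y^T}{\sigma}-\frac{pp^T}{\gamma}-E^T(\beta')^{-1}E,\\
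p'&=p+\hat y-E^T(\beta')^{-1}\Phi',&
A'(\zeta)&=A(\zeta)-\beta^{-1}\Phi-(\beta')^{-1}E(\zeta-u').
\end{align*}
\end{lemma}

\begin{proof}
Replacing $\xi$ by $\xi-Ru$, we may assume $R=0$. The step is then $(-Xp,-\beta^{-1}\Phi)$ and $y=(\hat y,\Psi)$. By \eqref{eq:direct}, the lower blocks of $(H')^{-1}$ are $E$ and $\beta'$. Block inversion gives $R'=-(\beta')^{-1}E$ and identifies $(X')^{-1}$ with the Schur complement of $\beta'$. The formulas follow.
\end{proof}

\subsection{BFGS with freely chosen gradients}\label{sec:free}
When the terms containing $\beta^{-1}$ are small, $(u,p,X)$ follows BFGS in $\R^q$. We study this limit with the gradients treated as controls.

A \emph{state} is a triple $\omega=(z,p,X)$ with $z\in\R^q$, $p\in\R^q\setminus\{0\}$ and $X\succ0$. Put $s=-Xp$ and $\gamma=p^TXp$. A \emph{step} selects a control $p'\ne0$ with $|s^Tp'|<c_2\gamma$ and leads to
\[
\omega'=\bigl(z+s,\ p',\ \mathcal B(X,s,y)\bigr),\qquad y=p'-p,\quad\sigma=s^Ty>0.
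\]
A \emph{path} is a finite sequence of steps, and a \emph{loop} is a closed path. A path is \emph{regular} if its last state is a submersive function of its controls. The maps \eqref{eq:cov} send paths to paths. Fix a base state $\omega_*=(0,p_*,I)$.

\begin{lemma}[Positions as coordinates]\label{lem:coord}
For fixed $\omega$, the map $p'\mapsto s'$ is a local diffeomorphism. So is the map $(\omega,p')\mapsto(\omega',z)$. Hence both $(\omega_0,z_2,\dots,z_{N+1})$ and $(\omega_N,z_0,\dots,z_{N-1})$ are local coordinates on paths of length $N$, where $z_{N+1}=z_N+s_N$.
\end{lemma}

\begin{proof}
The secant equation gives $y^Ts'=-s^Tp'=\gamma-\sigma$. Differentiate $(X')^{-1}s'=-p'$ with respect to $p'$, using \eqref{eq:direct}. If $\delta s'=0$, then
\[
\gamma\,\delta p'+y\Bigl((s')^T\delta p'-\frac{(y^Ts')(s^T\delta p')}{\sigma}\Bigr)=0 .
\]
Thus $\delta p'$ is a multiple of $y$. The bracket then vanishes, so $\delta p'=0$. The second map has the smooth inverse given by $s=z'-z$, $y=(X')^{-1}s$, $p=p'-y$ and $X^{-1}=(X')^{-1}-yy^T/(s^Ty)-pp^T/(s^Tp)$.
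\end{proof}

\begin{lemma}[Connecting paths]\label{lem:connect}
Any state can be joined to any state by a regular path.
\end{lemma}

\begin{proof}
\proofstep{1}{The plane}
Consider first the same system in $\R^2$. Represent a state as $[z,e,\bar e,\ell]$, where $X=ee^T+\bar e\bar e^T$ and $s=\ell e$. The sign of $\bar e$ is immaterial. If $(e^*,\bar e^*)$ is the dual basis, then $p=-\ell e^*$ and $\gamma=\ell^2$. For $t\ne0$, the control $t\ell\bar e^*$ is orthogonal to $s$ and gives the step
\begin{equation}\label{eq:exact}
[z,e,\bar e,\ell]\longmapsto[z+\ell e,\ te-\bar e,\ e,\ t\ell].
\end{equation}
Two such steps, with parameters $t$ and $1/t$, preserve $\ell$ and multiply the frame $(e,\bar e)$ by a matrix $J$ of trace $-1$ and determinant $1$. Since $I+J+J^2=0$, three repetitions form a loop. Reachability by steps \eqref{eq:exact} is therefore an equivalence relation $\sim$.

The state $[z-\ell\bar e/t,\bar e,t\bar e-e,\ell/t]$ has, for parameters $t$ and $\tilde t$, the two successors
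\begin{equation}\label{eq:sibling}
[z,e,\bar e,\ell]\sim[z,\ e+(\tilde t-t)\bar e,\ \bar e,\ \ell\tilde t/t].
\end{equation}
Two moves \eqref{eq:sibling} with opposite values of $\tilde t-t$ change $\ell$ by any nonzero factor and change nothing else. Following \eqref{eq:exact} forward with one value of $\ell$ and backward with another translates $z$ by any multiple of $e$. The frame changes in \eqref{eq:exact} generate $SL_2(\R)$, since their quotients include all elementary matrices. Hence all states with the same $\det X$ are equivalent. A general step multiplies $\det X$ by $\gamma/\sigma$, which can be any number near one. So all planar states can be joined.

\proofstep{2}{Dimension $q$}
Let $\Pi$ be a two-dimensional subspace containing $s$. Controls that annihilate its $X^{-1}$-orthogonal complement reproduce the planar system on $\Pi$ and leave the complementary part of $X$ fixed. By Step~1, we can replace $s$ by any nonzero vector of $\Pi$, translate $z$ along $\Pi$, and add $\pm ww^T$ to $X$ for $w\in\Pi$, provided $X$ stays positive definite. As $\Pi$ varies, these operations reach every state.

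By Sard's theorem, some path from the given state is then regular. Each step is a submersion by Lemma~\ref{lem:coord}, so any continuation of this path is regular.
\end{proof}

We need three kinds of loops. The first detects an unknown quadratic term in the objective.

\begin{lemma}[Sensing loop]\label{lem:sense}
Linearize a path from $\omega_*$, with initial variation $\delta\omega_0$ and control variations $\delta p_k=\nabla\pi(z_k)$ for $k\ge1$. Here $\pi$ is a polynomial of degree at most two, taken modulo constants. There is a loop at $\omega_*$ for which $(\delta\omega_0,\pi)\mapsto(\delta z_0,\dots,\delta z_N)$ is injective.
\end{lemma}

\begin{proof}
Choose a path of length $N\ge1$ that maximizes the rank of this map, and take an element of the kernel. By maximality, $\delta z_k=0$ and $\delta s_k=0$ along every continuation. For $k\ge N$, the identity $y_k^Ts_{k+1}=-s_k^Tp_{k+1}$ gives
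\[
(\delta y_k)^Ts_{k+1}=-s_k^T\nabla\pi(z_{k+1}).
\]
As $p_{k+1}$ varies, $s_{k+1}$ fills an open set and the other factors stay fixed. Hence both sides vanish. Since $\omega_k$ can be any state, $\nabla\pi=0$.

Now $\delta p_k=0$ for $k\ge N$, so $\delta(X_k^{-1})$ is constant by \eqref{eq:direct}. It annihilates every $s_k$ because $X_k^{-1}s_k=-p_k$, so it is zero. Thus $\delta\omega_N=0$, and Lemma~\ref{lem:coord} gives $\delta\omega_0=0$. Continue the path back to $\omega_*$.
\end{proof}

The second kind of loop moves $\beta$ and the search plane. Motivated by Lemma~\ref{lem:block} with $\Phi=z$, associate with a path the symmetric matrix and affine map
\begin{equation}\label{eq:drift}
Q=\sum_k\Bigl(\frac{s_ks_k^T}{\sigma_k}-\frac{z_kz_k^T}{\gamma_k}\Bigr),\qquad
D(\zeta)=-\sum_k\Bigl[z_k+\Bigl(\frac{s_ky_k^T}{\sigma_k}-\frac{z_kp_k^T}{\gamma_k}\Bigr)(\zeta-z_{k+1})\Bigr].
\end{equation}
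Taking $\Phi=z-\theta$ instead replaces $D$ by $D+\theta d$, where $d(\zeta)=\sum_k\bigl(1-p_k^T(\zeta-z_{k+1})/\gamma_k\bigr)$. Since $p_k^Ts_k=-\gamma_k$, a path of length $N$ satisfies
\begin{equation}\label{eq:trace}
d(0)=\sum_k\frac{p_k^Tz_k}{\gamma_k}=N+\operatorname{div}D .
\end{equation}

\begin{lemma}[Steering loops]\label{lem:steer}
There are a finite set of steps and a constant $C$ with the following property. For every integer $m\ge1$ and affine map $D_0:\R^q\to\R^q$ with $\norm{D_0}\le3$, some loop $\Gamma_m(D_0)$ at $\omega_*$ consists of at most $Cm$ steps from this set and satisfies
\[
\norm{Q-mI}+\norm{D-mD_0}\le C .
\]
\end{lemma}

\begin{proof}
\proofstep{1}{A loop with $\bar p:=\sum p_k/\gamma_k\ne0$}
It suffices to find one in the plane. If none exists, there is a function $\psi$ on states with $\psi(\omega')-\psi(\omega)=p/\gamma=-e^*/\ell$ for every step. It is invariant under \eqref{eq:sibling}, so it does not depend on $\ell$. The states $[z,e,\bar e,\ell]$ and $[z,e,\bar e+e,\ell]$ have successors \eqref{eq:exact}, with $t=1$ and $t=2$, that differ only in $\ell$. Their values of $\psi$ therefore differ by $\pm\bar e^*/\ell$. This depends on $\ell$, a contradiction.

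\proofstep{2}{A loop with $Q_{11}>0$}
Take $t>1$ close to one, and let $e_1$ be the first coordinate vector. Start from $\omega=(e_1/(t^2-t+1),e_1,I)$ and apply the controls $(1-t)e_1$ and $\lambda e_1$, where $\lambda=-(t-1)^2/t$. Then
\[
s_0=-e_1,\quad s_1=\tfrac{t-1}{t}e_1,\quad
(\gamma_0,\sigma_0)=(1,t),\quad(\gamma_1,\sigma_1)=\bigl(\tfrac{(t-1)^2}{t},\tfrac{(t-1)^2}{t^2}\bigr).
\]
This path ends at $\mathcal S\omega$, where $\mathcal S(z,p,X)=(\lambda z,\lambda p,X)$, and
\[
Q_{11}=\frac{1+t}{t}-\frac{1+t}{t^2-t+1}=:b>0 .
\]
The symmetry $\mathcal S$ preserves $Q$. Choose a return path from $\mathcal S\omega$ to $\omega$. Let $\mathcal T$ be the symmetry \eqref{eq:cov} with $\kappa=1$ that shrinks the first coordinate so much that the image of the return path has $|Q_{11}|<b/2$. It commutes with $\mathcal S$. Fix paths between $\omega$ and $\mathcal T\omega$ in both directions. Their images and those of the preceding paths under powers of $\mathcal S$ form a loop
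\[
\omega\to\mathcal S^N\omega\to\mathcal S^N\mathcal T\omega\to\mathcal T\omega\to\omega
\]
with $Q_{11}\ge Nb/2-O(1)$. Take $N$ large.

\proofstep{3}{Positive spanning}
Suppose that $\operatorname{tr}(\Lambda Q)+\phi(D)\le0$ for all loops, with $\Lambda$ symmetric and $\phi$ linear. The factor $\kappa$ in \eqref{eq:cov} divides $Q$ and preserves $D$, so each of the two terms is nonpositive on all loops. Apply $z\mapsto\bar z+tGz$ to the loop of Step~1. As $t\to0$,
\[
Q\to-\bar z\bar z^T\sum_k\gamma_k^{-1},\qquad tD(\zeta)\to\bar z\,(G^{-T}\bar p)^T(\zeta-\bar z).
\]
The first limit gives $\Lambda\succeq0$. Since $t$ can have either sign, $\phi$ vanishes on the second limit. These limits span all affine maps, as one sees by combining $\bar z$ and $-\bar z$. Thus $\phi=0$. Linear images of the loop of Step~2 have $Q$ arbitrarily close to any $ww^T$. Hence $\Lambda\preceq0$, and so $\Lambda=0$.

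The convex cone generated by the pairs $(Q,D)$ lies in no half-space, so it is the whole space. Finitely many loops therefore generate it. Write $(I,D_0)$ as a combination of their pairs with bounded weights $w_i\ge0$. Repeat the $i$th loop $\lfloor mw_i\rfloor$ times, and join the loops to $\omega_*$ by fixed paths.
\end{proof}

The third loop handles the $n-2q$ remaining directions of positive curvature. Represent a real affine function on $\R^q$ by its value $w$ at the current position and its gradient $b$. Let each step act on affine functions by
\begin{equation}\label{eq:erase}
w'=b^Ts,\qquad b'=b-\frac{(w'-w)y}{\sigma}+\frac{wp}{\gamma}.
\end{equation}

\begin{lemma}[Erasing loop]\label{lem:erase}
Along some loop at $\omega_*$, the composition of the maps \eqref{eq:erase} is zero.
\end{lemma}

\begin{proof}
If $p'$ is a small nonzero multiple of $p$, then $y/\sigma=-p/\gamma$ and $s'$ is parallel to $s$. Thus $b'=b+(b^Ts)p/\gamma$ is orthogonal to $s$. After two such steps, $w=0$ and $b^Ts=0$, so the next step changes neither $w$ nor $b$. Use that step to select a nonzero gradient orthogonal to all step directions so far, and repeat. Each new direction is independent of the earlier ones, because it is not orthogonal to the new gradient. The vector $b$ stays orthogonal to the earlier directions. After $q$ repetitions, $w=0$ and $b=0$. Return to $\omega_*$.
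\end{proof}

\subsection{A finite decision tree}\label{sec:tree}
The tree depends on a small number $\eta$, large integers $m$ and $L$, and a small number $\tau$. They are chosen in this order in Proposition~\ref{prop:round}. Fix $\rho\in(0,\eta/(4\sqrt q))$ with $p_*\notin\rho\Z^q$.

\paragraph{Scales.}
The iterations are grouped into \emph{rounds} $j\ge j_*$, where $j_*$ is large. Set
\[
\eps_j=j^{-3/4},\qquad \mu_j=\eps_j^{-1}\prod_{1\le i<j}(1+2m\eps_i)^{-1},\qquad\kappa_j=\mu_jr_j^2,
\]
so that $\log\mu_j=-8mj^{1/4}+O(\log j)$. Here $r_j$ is the largest power of two not exceeding
\begin{equation}\label{eq:schedule}
\exp(-8mj^{1/4}/\sqrt\alpha)\quad\text{for Theorem~\ref{thm:main}},\qquad
\exp(-j^{1/8})\quad\text{for Theorem~\ref{thm:smooth}}.
\end{equation}
In the first case, $r_j/\mu_j$ and $\mu_j/r_j^\alpha$ decay faster than every power of $j$. In the second case, so does $\mu_j/r_j^l$ for every $l$. In both cases, so does $r_{2j}/r_j$, and $\lambda_j:=r_{j+1}/r_j\in\{1,1/2\}$.

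Round $j$ has a \emph{center} $c\in\rho r_j\Z^q$. It uses the coordinate $z=(u-c)/r_j$ and measures function values in units of $\kappa_j$.

\paragraph{Branches.}
Every branch of the tree for round $j$ is the concatenation of seven paths:
\begin{center}
erasing loop, sensing loop, $\Gamma_m(0)$, sensing loop, $\Gamma_m(D_0)$, sensing loop, exit path.
\end{center}
The exit path joins $\omega_*$ to $(\Delta,\lambda_jp_*,I)$, where $\Delta\in\rho\Z^q$ and $\norm\Delta\le2\eta$. For each of these finitely many targets, we fix an exit path made of three consecutive regular paths. Its last point is the root of the next round, whose center is $c+r_j\Delta$.

The nodes $\nu$ of the tree correspond to the positions $z_\nu$ along these paths. The \emph{reading} of a point $z$ at $\nu$ is the vector $k\in\{-L,\dots,L\}^q$ such that
\begin{equation}\label{eq:cube}
z\in z_\nu+\eps_j\bigl(\iota_\nu+k+[0,1)^q\bigr),
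\end{equation}
where $\iota_\nu\in[0,1)^q$ is a grid shift. Each node in the first six paths, except the root, has one child for each reading. The other nodes do not branch. Thus a node remembers the earlier readings in the six loops.

\paragraph{Decisions.}
Apply a fixed left inverse of the map in Lemma~\ref{lem:sense} to the readings of the $i$th sensing loop, and call the result $(\hat\omega_i,\hat\pi_i)$. For a quadratic $\pi$, put $D_\pi(\zeta)=\nabla\pi(0)+\frac12(\nabla^2\pi)\zeta$ and $\norm\pi=\norm{D_\pi}$. Then $\pi(\zeta)=\pi(0)+\zeta^TD_\pi(\zeta)$. The tree makes three decisions.
\begin{enumerate}
\item It takes $D_0=-D_{\hat\pi_2}/m$ if this map has norm at most $3$, and $D_0=0$ otherwise.
\item It takes an allowed $\Delta$ nearest to $\hat\theta=\nabla(\hat\pi_2-\hat\pi_1)(0)/N$, where $N$ is the length of $\Gamma_m(0)$.
\item It adds to the controls of the exit path corrections, linear in $\eps_j\hat\omega_3$, that cancel to first order the effect on the final state of a variation $\eps_j\hat\omega_3$ at the start of the third sensing loop. These exist by regularity. The last correction is zero, since the last control is part of the final state.
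\end{enumerate}
The number of nodes is bounded independently of $j$.

\paragraph{Separating the nodes.}
Many nodes have the same position so far. We separate them at random. Choose $t_j$ uniformly in the ball of radius $\tau$. Replace the initial state of round $j$ by $(t_j,p_*,I)$ and its final states by $(\Delta+\lambda_jt_{j+1},\lambda_jp_*,I)$. Move every node of depth at least two, up to the first node after the sixth path, by a uniform vector in the same ball. By Lemma~\ref{lem:coord}, these positions determine the controls of the first six paths.

By regularity, the exit paths with the perturbed endpoints are smoothly parametrized by a small ball. Choose the parameter uniformly, within distance $\tau$ of its center, for each branch. Choose each $\iota_\nu$ uniformly as well. All these choices are independent, within and across rounds. The decisions are unchanged. We call the perturbed paths \emph{nominal}.

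\begin{lemma}[Densities]\label{lem:density}
For small $\tau$, each position $z_\nu$ has a bounded density. If $\nu\ne\nu'$ belong to rounds $i$ and $j$ with $|i-j|\le1$, then $(r_iz_\nu-r_jz_{\nu'})/r_j$ has a bounded density, unless the two nodes are a root and its child. The bounds do not depend on the rounds.
\end{lemma}

\begin{proof}
Consider an exit path $\omega_0,\dots,\omega_N$ with fixed endpoints, and indices $2\le k<l<N$. One of its three regular pieces, say $\omega_a,\dots,\omega_b$, has $k,l\notin[a+2,b-1]$. By Lemma~\ref{lem:coord}, we can vary $z_2,\dots,z_{a+1}$ and $z_b,\dots,z_{N-1}$ freely, and then adjust that piece to join the two parts. So $(z_k,z_l)$ is a submersive function of the path parameter. It therefore has a bounded density given all the other random choices. This settles every case involving such a node. Each remaining position is a constant plus one of the independent uniform vectors, and only a root and its child share that vector.
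\end{proof}

\subsection{Stability under the decision tree}\label{sec:stability}
Let $\tilde f\in C^3$ have a nondegenerate critical point $\bar x=(\bar u,\bar\xi)$ of index $q$. For the second schedule in \eqref{eq:schedule}, assume that $\tilde f$ is quadratic.

\begin{lemma}[Normal form]\label{lem:normal}
There are affine coordinates $(u,v,w)\in\R^q\times\R^q\times\R^{n-2q}$, with $u$ unchanged and $\bar x=(\bar u,0,0)$, in which the quadratic part of $\tilde f$ at $\bar x$ is
\[
F_0=(u-\bar u)^Tv+\tfrac12v^TMv+\tfrac12\norm w^2
\]
for a symmetric matrix $M$.
\end{lemma}

\begin{proof}
Write the quadratic part as $\norm{x_+}^2-\norm{x_-}^2$ with $x_-\in\R^q$, and write $u-\bar u=P_+x_++P_-x_-$. Take polar decompositions $P_\pm=S_\pm O_\pm^T$, where $S_\pm\succeq0$ and $O_\pm$ has $q$ orthonormal columns. The form vanishes on the subspace $x_+=O_+O_-^Tx_-$. On it, $u-\bar u=(S_++S_-)O_-^Tx_-$. The matrix $S_++S_-$ is invertible because $(P_+,P_-)$ has rank $q$. So this subspace is a graph over $u$, and we may assume that it is $\{\xi=0\}$.

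The form is now $(u-\bar u)^TG\xi$ plus a form in $\xi$, with $G$ of rank $q$. Since the index is $q$, it is positive definite on $\ker G$. Put $v=G\xi$ and complete the square.
\end{proof}

From now on $\xi=(v,w)$. A \emph{controlled run} is a sequence of unit BFGS steps that follows the trees. At a node of round $j$, it uses the gradient $\nabla\tilde f(x)+(\kappa_jP/r_j,0)$, where $P$ is the control selected by the reading, including any correction.

We describe the state at the start of round $j$, omitting the subscript $j$ on the scales. Write the quadratic form of $\beta$ as $(v+Tw)^T\beta_v(v+Tw)+w^T\beta_ww$, and set
\[
S=\eps\mu\beta_v,\qquad\theta=(\bar u-c)/r .
\]
During the round, we keep $T$ and $S$ fixed, divide the objective by $\kappa$, and use the \emph{normalized coordinates} $z$, $r(v+Tw)/\kappa$ and $w/\sqrt\kappa$. In these coordinates, $\beta$ starts at $\diag(S/\eps,\beta_w)$, and $\omega$ denotes $(z,p,X)$. On the current search plane, the normalized $F_0$ and its $\xi$-gradient are a quadratic $\pi(z)$ and an affine map $(U(z),W(z))$, where
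\[
\pi=\frac{F_0}{\kappa},\qquad U=\frac{\partial_vF_0}{r},\qquad W=\frac{\partial_wF_0-T^T\partial_vF_0}{\sqrt\kappa}.
\]
Given a first round $j_0$, we will maintain the bounds
\begin{equation}\label{eq:inv}
\begin{gathered}
\norm{\omega-(t_j,p_*,I)}\le K\eps,\quad\norm\theta\le\eta,\quad\norm{S-I}\le\sqrt\eta,\quad\norm\pi\le m\eps,\quad\norm W\le\eps,\\
\norm R+\norm T+\norm{\beta_w-I}\le\sum_{i=j_0}^{j}i^{-5/4}.
\end{gathered}
\end{equation}
The matrices in the last line are not normalized.

\begin{proposition}[One round]\label{prop:round}
There is $\eta>0$ such that, for every large $m$, one can choose $K,L,\tau$ independently of $\tilde f$ with the following property. Let $j_0$ be large enough, depending on $\tilde f$ and $\bar x$, and let $j\ge j_0$. For every outcome of the random choices, if \eqref{eq:inv} holds at the start of round $j$, then the controlled run completes the round and \eqref{eq:inv} holds at the start of round $j+1$. During the round,
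\[
\norm{x-\bar x}=O(r_j),\qquad\tilde f(x)-\tilde f(\bar x)=o(\kappa_j),
\]
and the normalized $\gamma,\sigma$ differ from their nominal values by $o(1)$. Here $o(\cdot)$ refers to $j_0\to\infty$, uniformly in $j\ge j_0$.
\end{proposition}

\begin{proof}
Constants $C$ depend only on $n,q,c_2$. Constants $C_\eta$ may also depend on $\eta$, but not on $m$. Constants in $O(\cdot)$ may depend on all the parameters of the tree. The function $\tilde f$ affects the normalized quantities only through the $o(\cdot)$ terms.

\proofstep{1}{Estimates for a single step}
The linear map $(v,w)\mapsto\bigl(v+R^T(Mv,w),\,w-T^TMv\bigr)$ is $o(1)$-close to the identity. It sends $A(\bar u)$ to $(\kappa\nabla\pi(\theta)/r,\sqrt\kappa\,W(\theta))$. By \eqref{eq:inv}, $A(\bar u)=o(\sqrt\kappa)=o(r)$. Hence
\[
U(\zeta)=\zeta-\theta+o(1),\qquad\pi(\theta)=o(1),
\]
and points of the search plane with bounded $z$ lie within $O(r)$ of $\bar x$. There, the Taylor remainder of $\tilde f$ contributes $O(r/\mu)=o(\eps)$ to the normalized values and to $p$ and $\Phi$. For the second schedule it vanishes. The normalized $\xi$-Hessian of $F_0$ is $\diag(0,I)+o(1)$.

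Apply Lemma~\ref{lem:block} inductively over the boundedly many steps of the round. We have $\Phi=(z-\theta+o(1),\,W(z)+o(\eps))$ with $W=O(\eps)$. So the $vv$, $vw$ and $ww$ blocks of $\beta$ change by $O(1)$, $O(\eps)$ and $O(\eps^2)$, and
\[
\beta^{-1}=\diag(\eps S^{-1},\beta_w^{-1})+O(\eps^2).
\]
The normalized $A$ changes by $O(\eps)$, which preserves these estimates for $U$ and $W$. The new point lies at displacement $-\beta^{-1}\Phi$ from the old search plane. Therefore
\begin{equation}\label{eq:fast}
z'=z-Xp,\qquad
\norm{p'-P-\nabla\pi(z')}+\norm{X'-\mathcal B(X,-Xp,p'-p)}\le(C_*+o(1))\eps,
\end{equation}
where $C_*$ depends only on the corresponding unperturbed step. In particular, $\omega$ stays within $O(\eps)$ of the nominal state. This proves the assertions about $x$, $\tilde f$, $\gamma$ and $\sigma$, provided the readings are in range, which we check in Step~5.

A change $\delta A$ changes $\pi$ by $(U,W)^T\delta A+O(\eps^2)$. Thus, along a portion of the nominal path with the sums $D$ and $d$ defined at \eqref{eq:drift}, the increment of $\pi$ is
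\begin{equation}\label{eq:slow}
\eps\,(\zeta-\theta)^TS^{-1}\bigl(D(\zeta)+\theta d(\zeta)\bigr)+o(\eps).
\end{equation}
The increment of $W$ is the $w$-component of $\delta A$, up to $o(\eps)$. Since $\beta_w=I+o(1)$, each component of $W$ obeys \eqref{eq:erase} up to $o(\eps)$ per step.

We choose $\tau$ last. We may therefore evaluate first-order expressions on the unperturbed paths, at a cost of at most $\eps$ each.

\proofstep{2}{Accuracy of the measurements}
During a sensing loop, $\pi$ changes by at most $C\eps$. Each reading determines $z-z_\nu$ to within $C\eps$. Linearizing \eqref{eq:fast} costs $O(\eps^2)$. By Lemma~\ref{lem:sense}, $\eps\hat\omega_i$ and $\eps\hat\pi_i$ are within $C\eps$ of the state error and of $\pi$ at the start of the $i$th sensing loop. This constant does not depend on $m$, $K$ or $L$.

\proofstep{3}{Locating the saddle point}
On $\Gamma_m(0)$ we have $\norm D\le C$ and $\norm d\le Cm$. Its length satisfies $m/C\le N\le Cm$, because each step contributes a bounded amount to $Q$. By \eqref{eq:trace}, $|d(0)-N|\le C$. Taking the gradient of \eqref{eq:slow} at $\zeta=0$ and using Step~2 gives
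\[
\norm{\hat\theta-\theta}\le C(\eta^{3/2}+1/m)\le\eta/8,
\]
if $\eta$ is small and then $m$ is large. Hence $\norm{\Delta-\theta}\le\eta/4$. The next value of $\theta$ is $(\theta-\Delta)/\lambda_j$, of norm at most $\eta/2$.

\proofstep{4}{The search plane and the matrix $\beta$}
The first four paths change $\pi$ by at most $C(m\eta+1)\eps$. So $\norm\pi\le2m\eps$ during these paths, and the tree selects $D_0=-D_{\hat\pi_2}/m$. By \eqref{eq:slow}, the loop $\Gamma_m(D_0)$ adds $-\eps\hat\pi_2$ to $\pi$, with error at most $C(m\sqrt\eta+1)\eps$. The last two paths add at most $C_\eta\eps$. Renormalizing for the next round costs a bounded factor. The new polynomial therefore satisfies
\[
\norm\pi\le(Cm\sqrt\eta+C_\eta)\eps\le m\eps_{j+1}.
\]

By Lemmas~\ref{lem:block} and~\ref{lem:steer}, the normalized $vv$ block of $\beta$ increases over the round by $2m(I+Y)$, where $\norm Y\le C\eta+C_\eta/m\le\sqrt\eta$. By the definition of $\mu_{j+1}$, the next value of $S$ is
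\[
\frac{S+2m\eps(I+Y)}{1+2m\eps}.
\]
This convex combination is within $\sqrt\eta$ of $I$.

Restoring the block-diagonal form of $\beta$ changes $T$, $W$ and $\beta_w$ by $O(\eps^2)$. The unnormalized slope $R$ changes over the round by $O(\eps\sqrt\mu)=O(\eps^2)$. Since $\eps^2=j^{-3/2}$, the last line of \eqref{eq:inv} persists. By Lemma~\ref{lem:erase}, the new $W$ has norm $(O(\tau)+o(1))\eps$, which is at most $\eps_{j+1}$.

\proofstep{5}{The remaining state}
The corrections on the exit path cancel the state error measured in the third sensing loop. What remains comes from the measurement error $C\eps$, from the errors in \eqref{eq:fast}, and from $\norm\pi\le2m\eps$. Renormalization adds at most $Cm\eps$, because $|\mu_{j+1}/\mu_j-1|\le3m\eps$. The final state error is thus at most $C_\eta m\eps_{j+1}$, whatever the value of $K$. Take $K=C_\eta m$.

There are finitely many possible unperturbed branches, independently of $L$. By \eqref{eq:fast} and Step~2, the state error along each of them is at most $\eps$ times a constant determined by $\eta,m,K$. Choose $L$ larger than this constant plus two, so that all readings are in range. Finally choose $\tau$, and then $j_0$.
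\end{proof}

\subsection{Realizing the objective and the line search}\label{sec:realization}
Let $N_*$ bound the lengths of all branches, and let $\gamma_*-1$ bound all nominal values of $\gamma$. Put $V_j=\gamma_*N_*\sum_{i\ge j}\kappa_i$. For each center $c\in\rho r_j\Z^q$, each node $\nu$ of round $j$ and each reading, consider the affine function of $u=c+r_jz$ given by
\begin{equation}\label{eq:bump}
V_j-\gamma_*\kappa_j\operatorname{depth}(\nu)+\kappa_jP^T(z-z_\nu),
\end{equation}
where $P$ is the corresponding control. Multiply it by a smooth cutoff supported in the cube \eqref{eq:cube}. We take the cutoff equal to one outside a boundary layer of relative width $j^{-2}$, with the usual derivative bounds. Let $h_j$ be the sum of all these \emph{bumps}, and put $h=\sum_{j\ge j_*}h_j$.

Boundedly many bumps of one round meet at any point, and $V_j=O(j\kappa_j)$. Hence, for every $l$, there is a constant $C_l$ with
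\begin{equation}\label{eq:norm}
\norm{\nabla^lh_j}_\infty\le C_l\,j^{C_l}\mu_jr_j^{2-l}.
\end{equation}
For the first schedule in \eqref{eq:schedule}, interpolation bounds $\norm{h_j}_{C^{2,\alpha}}$ by a polynomial in $j$ times $\mu_j/r_j^\alpha$. This is summable, so $\norm h_{C^{2,\alpha}}$ is arbitrarily small for large $j_*$. For the second schedule, $h$ is $C^\infty$ with all derivatives bounded.

It remains to show that a controlled run rarely meets a bump that is not meant for it. Choose $L_*$ so that the bumps of a node lie in the ball of radius $L_*\eps_jr_j$ about $c+r_jz_\nu$. Let $Z_j$ be the union of the concentric balls of twice that radius. By Lemma~\ref{lem:density}, for every fixed $u$,
\begin{equation}\label{eq:thin}
\mathbb P(u\in Z_j)=O(\eps_j^q)=O(j^{-9/4}).
\end{equation}
This is where we use $q\ge3$.

Fix $\bar u$ and $i_0\ge j_*$. Consider the following events, the last two of which concern a controlled run that starts at a round $j_0\ge i_0$ and satisfies Proposition~\ref{prop:round}.
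\begin{enumerate}
\item[(a)] $\bar u\in Z_i$ for some $i\ge i_0$.
\item[(b)] For some $i,j\ge i_0$ with $j/2\le i\le j+1$, a ball of round $j$ belonging to a center with $\norm{c-\bar u}\le\eta r_j$ meets a different ball of round $i$.
\item[(c)] An iterate of some round $j$ has $u\in Z_i$ for some $i\ge j+2$.
\item[(d)] An iterate lies in the closed boundary layer of its cube.
\end{enumerate}

\begin{lemma}[Realization and accepted steps]\label{lem:real}
The events \textup{(a)} and \textup{(b)} have probability $O(i_0^{-1/4})$. So do \textup{(c)} and \textup{(d)}, conditionally on $t_{j_0}$ and the rounds before $j_0$, for any $\tilde f$ and initial state determined by these data. The constants depend only on the tree. If $j_0$ is large and none of the four events occurs, then the controlled run is the BFGS run on $\tilde f+\sum_{i\ge i_0}h_i$, every step satisfies \eqref{eq:wolfe}, and the iterates converge to $\bar x$.
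\end{lemma}

\begin{proof}
\proofstep{1}{Probabilities}
The bound for (a) follows from \eqref{eq:thin}. In (b), boundedly many balls of round $j$ are involved. If $i\le j-2$, the two rounds are independent, and \eqref{eq:thin} bounds the probability for the pair $(i,j)$ by $O(i^{-9/4})$. If $|i-j|\le1$, the same bound follows from Lemma~\ref{lem:density}. Translates of one ball are disjoint, and so are the balls of a root and its child, because $p_*\notin\rho\Z^q$. Summing over pairs gives $O(\sum_{i\ge i_0}i^{-5/4})$.

An iterate of round $j$ is independent of the rounds $i\ge j+2$. So (c) has probability $O(\sum_{j\ge j_0}\sum_{i>j}i^{-9/4})$. When the run arrives at a node, it has not yet used that node's grid shift. So (d) has probability $O(\sum_{j\ge j_0}j^{-2})$.

\proofstep{2}{The actual run}
Suppose that none of the events occurs, and consider an iterate of round $j$. Its coordinate $u$ is within $O(r_j)$ of $\bar u$. For $i_0\le i<j/2$, this distance is smaller than $L_*\eps_ir_i$, so the failure of (a) shows that the iterate misses the bumps of round $i$. The failure of (b) and (c) excludes all remaining bumps except its own. By the failure of (d), $\sum_{i\ge i_0}h_i$ equals \eqref{eq:bump} near the iterate. The actual and controlled gradients therefore agree.

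By \eqref{eq:bump} and Proposition~\ref{prop:round}, each step of round $j$ decreases the objective by at least $(\gamma_*-o(1))\kappa_j$. This includes the step into the next root, since $V_j-V_{j+1}=\gamma_*N_*\kappa_j$. The decrease exceeds the unnormalized $\gamma$, which gives the first test in \eqref{eq:wolfe}. The second test reads $|\sigma-\gamma|<c_2\gamma$. It holds with a uniform margin on the nominal paths, and hence on the run. Convergence follows from $r_j\to0$.
\end{proof}

\subsection{Completion of the main proofs}\label{sec:completion}
For large $j_0$, the bounds \eqref{eq:inv} hold on a nonempty open set of initial states. Indeed, let $c$ be a point of $\rho r_{j_0}\Z^q$ nearest to $\bar u$, and take
\begin{equation}\label{eq:start}
x=(c+r_{j_0}t_{j_0},0,0),\qquad H=\diag\bigl(\mu_{j_0}^{-1}I,\ \eps_{j_0}\mu_{j_0}I,\ I\bigr).
\end{equation}
Then $R,T,\pi,W$ vanish, $S=I$, $\beta_w=I$ and $p=p_*+o(\eps)$. All the inequalities are strict.

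\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the first schedule in \eqref{eq:schedule}, and fix $f\in C^3$.

\proofstep{1}{One point and one index}
Fix $\bar x$ and put $a=\nabla(f+h)(\bar x)$. Call $\bar x$ \emph{exceptional} if it is a nondegenerate critical point of $F_a$ of index $q$ whose basin has measure zero. This condition is jointly measurable in $\bar x$ and the random choices, since basins are defined by countably many Borel conditions. We claim that it has probability zero.

Fix $i_0$ and condition on the rounds before $i_0$. Let $\tilde f$ be $f+\sum_{i<i_0}h_i$ minus the linear term that makes $\bar x$ critical. Outside event (a), $F_a=\tilde f+\sum_{i\ge i_0}h_i$, and $F_a$ and $\tilde f$ have the same Hessian at $\bar x$. We may thus assume that $\nabla^2\tilde f(\bar x)$ is nonsingular of index $q$.

Choose $j_0>2i_0$ large enough for $\tilde f$. Condition further on $t_{j_0}$ and the rounds before $j_0$, and take a ball of initial states about \eqref{eq:start} on which \eqref{eq:inv} holds. For each state in this ball, (c) and (d) have conditional probability $O(i_0^{-1/4})$. By Fubini's theorem, the probability that one of them occurs for almost every state in the ball is also $O(i_0^{-1/4})$. By Lemma~\ref{lem:real}, $\bar x$ is therefore exceptional with probability $O(i_0^{-1/4})$. Letting $i_0\to\infty$ proves the claim.

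\proofstep{2}{All indices}
Now let $h$ be the sum of independent constructions for $3\le q\le n/2$, with a common $m$ and a common large $j_*$. Then $\norm h_{C^{2,\alpha}}<\delta$. In Step~1, include the early rounds of all constructions in $\tilde f$, and include all constructions in event (a).

An iterate of round $j$ must also miss the bumps built for other indices. For rounds $i_0\le i<j/2$, this follows as before from the failure of (a) and from $\norm{x-\bar x}=O(r_j)$, once $j_0$ is large. The rounds $i\ge j/2$ of the other constructions are independent of the run, and we do not condition on them. By \eqref{eq:thin}, they add $O(\sum_{j\ge j_0}\sum_{i\ge j/2}i^{-9/4})=O(i_0^{-1/4})$ to the failure probability. So the claim of Step~1 holds for every index in $[3,n/2]$.

\proofstep{3}{Almost every linear term}
By Fubini's theorem, the exceptional points almost surely form a null set. Its image under the $C^1$ map $\nabla(f+h):\R^n\to\R^n$ is null. The critical values of this map are null by Sard's theorem. Every $a$ outside these two sets has the required properties.
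\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Use the second schedule in \eqref{eq:schedule}, and take $F_0=u^Tv+\frac12\norm w^2$ and $i_0=j_0=j_*$. The estimates in Proposition~\ref{prop:round} are uniform over linear perturbations of $F_0$, which only translate its saddle point. Choose $j_*$ so large that Lemma~\ref{lem:real} applies and its four events have total probability below $\delta/2$.

Let $(x_*,H_*)$ be the state \eqref{eq:start} with $c=0$. For $t>0$, put
\[
f_t(x)=t^{-2}(F_0+h)\bigl(x_*+tH_*^{1/2}x\bigr).
\]
By \eqref{eq:cov}, BFGS on $f_t(x)-a^Tx$ from $(x^0,I)$ corresponds to BFGS on $F_0+h$, with linear term $tH_*^{-1/2}a$, from $(x_*+tH_*^{1/2}x^0,H_*)$.

Choose a ball that contains $(x^0,a)$ with probability at least $1-\delta/2$. For small $t$, the bounds \eqref{eq:inv} hold for every pair in this ball and every value of $t_{j_*}$. For each such pair, Lemma~\ref{lem:real} gives convergence to the saddle point of the perturbed quadratic with probability at least $1-\delta/2$ over $h$. Outside event (a), all derivatives of $h$ vanish at that point. It is therefore a nondegenerate saddle point of index $q$ of the full objective.

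By Fubini's theorem, some realization of $h$ succeeds with probability at least $1-\delta$ over $(x^0,a)$. The successful runs stay in a fixed ball. Add to $f_t$ a smooth function that vanishes on a larger ball and equals a large multiple of $\norm x^2$ far away. The sum is the required $f$.
\end{proof}

\section{Concluding remarks}
For $C^2$ objectives, a random linear term and a random initialization make gradient descent avoid saddle points. They do not make BFGS avoid them when the line search tries the unit step first, whatever the Wolfe constants. In dimension at least six, any $C^3$ function has arbitrarily small $C^{2,\alpha}$ perturbations for which, under almost every linear term, all saddle points of index between $3$ and $n/2$ attract with positive probability. Along the constructed runs, $q$ eigenvalues of $H^k$ tend to infinity and $q$ tend to zero, although the Hessian at the limit is nonsingular.

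Two questions remain. The restriction $\alpha<1$ lets the perturbation dominate the cubic terms of $f$. Does BFGS avoid saddle points almost surely for a generic $C^3$ objective, or is there an open set of such objectives on which it fails? The restriction $3\le q\le n/2$ makes the bumps sparse enough and leaves only positive curvature in the uncontrolled directions. Does Theorem~\ref{thm:main} extend to other indices, and in particular to index one?

\end{document}
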